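# NEAREST-NEIGHBOR RADII IN ROBUST OPTIMIZATION: A SHARP THRESHOLD FOR RELIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust decision comes with a promised cost, and enlarging the uncertainty set is the usual way to make that promise safer. A recent construction surrounds each of $K$ historical scenarios with a ball whose radius is $\beta$ times its distance to the nearest other scenario. However, these radii couple the scenarios, and the stability property behind the sharp guarantees of scenario optimization fails for every $\beta>0$. We determine, with its leading constant, the worst-case probability that a new scenario exceeds the promised cost in a convex problem with $n$ first-stage variables. It is $(n+1+o(1))/K$ if $\beta=0$ or $\beta\ge1$, and $(n+o(1))\log K/K$ if $0<\beta<1$. A fractional expansion can thus be less reliable, by an unbounded factor, than both no expansion and full expansion. This happens for linear recourse with two uncertain parameters and for robust portfolio selection with four assets. For $\beta\ge1$, we recover every moment bound of the classical beta law at every sample size. Measuring the radii against scenarios that were not retrieved restores these bounds for all $\beta$.

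## 1 INTRODUCTION

Robust optimization returns a decision together with its worst-case cost over an uncertainty set. When the set is learned from data, a planner needs to know how often the realized cost will exceed this value. If the set consists of $K$ independent scenarios and the problem is convex in $n$ variables, the probability is at most $(n+1)/(K+1)$, whatever the distribution and the dimension of the uncertainty (Calafiore & Campi, 2005).

CUB-RO (Anonymous, 2027) enlarges this set. It retrieves $K$ scenarios by context and places a ball around each, with radius $\beta$ times the distance to the nearest other retrieved scenario. Its newsvendor and unit-commitment experiments use $\beta\le0.2$. Its analysis bounds suboptimality relative to a target set, and shows that omitted uncertainty can only decrease as $\beta$ grows.

However, that analysis does not address how often the promised cost is exceeded. A larger set raises the promise, but it also moves the decision. Nearest-neighbor radii record where the sample has gaps, so the decision may move in a way that leaves those gaps unprotected. We therefore ask: *for which multipliers does the expanded set keep the reliability of the scenarios it contains?*

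In the worst case, it does so exactly when $\beta=0$ or $\beta\ge1$. Our contributions are:

- For $\beta\ge1$, we prove that the violation probability obeys all moment bounds of the unexpanded problem, although the decision rule is not stable.
- For every $0<\beta<1$, we construct linear-recourse and portfolio instances on which the expansion multiplies the violation probability by a factor of order at least $\log K$.
- We prove a matching upper bound. Its constant is $n$, one less than the number of balls needed to determine a solution.

## 2 RELATED WORK

**Scenario guarantees and stability.** Campi & Garatti (2008) identified the extremal beta law for the violation probability of convex scenario programs. Later results replace convexity by an abstract condition: stable compression (Bousquet et al., 2020; Berger, 2025), preference (Campi & Garatti, 2023), or projectivity (Calafiore, 2026a;b). These conditions require, in different forms, that accepted observations can be added or deleted without changing the output. Section 4 shows that nearest-neighbor radii break this requirement. Without it, one can still describe the solution by $n+1$ centers and their nearest neighbors. The general compression bound (Littlestone & Warmuth, 1986; Floyd & Warmuth, 1995) then gives $(2n+2+o(1))\log K/K$ for every $\beta$. In contrast, we remove the logarithm for $\beta\ge1$ and find its exact coefficient for $0<\beta<1$.

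**Balls around sampled scenarios.** Erdoğan & Iyengar (2006) and Campi et al. (2025) analyze programs in which each scenario is replaced by a neighborhood that does not depend on the other scenarios. Hong et al. (2021) and Alexeenko & Bitar (2020) calibrate a common radius on a second sample. Here the radii are computed from the centers themselves.

**Harmful additional constraints.** Larsen et al. (2026) show that an adversary who inspects a sample and adds correctly labeled examples can cost optimal voting classifiers a logarithmic factor. Our lower bounds share the classical idea of steering a learner toward an unobserved atom of mass about $\log K/K$ (see also Floyd & Warmuth, 1995). In our setting no adversary sees the sample. The steering must come from a prescribed radius rule and exact convex minimization.

## 3 PRELIMINARIES

**Robust problem.** An *instance* consists of a nonempty compact convex set $\mathcal X\subset\mathbb R^n$ with $n\ge1$, a law $P$ on $\mathbb R^d$, and a total cost $f(x,z)=c^\top x+Q(x,z)$. We assume that $f$ is continuous on $\mathbb R^n\times\mathbb R^d$ and convex in $x$. The instance has *linear recourse* if $Q$ is a maximum of finitely many affine functions of $(x,z)$. Such a $Q$ is the value of a linear program with right-hand-side uncertainty.

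**Learned set.** Let $Z_1,\dots,Z_K$ be independent with law $P$, where $K\ge2$. Writing $B(z,r)$ for a closed Euclidean ball, define

$$d_i=\min_{j\ne i}\|Z_i-Z_j\|,\qquad \mathcal U_\beta=\bigcup_{i=1}^K B(Z_i,\beta d_i),\qquad F_\beta(x)=\max_{z\in\mathcal U_\beta}f(x,z).\tag{1}$$

A fixed scaling matrix can be absorbed by a change of coordinates. Section 5.4 treats retrieval by context.

**Violation probability.** Let $x_\beta$ be the least-norm minimizer of $F_\beta$ on $\mathcal X$, and let $\eta_\beta=F_\beta(x_\beta)$. A scenario $z$ is a *violator* if $f(x_\beta,z)>\eta_\beta$. We study

$$V_\beta=P\{z:f(x_\beta,z)>\eta_\beta\},\qquad \mathcal R_{n,K}(\beta)=\sup\mathbb E V_\beta,\tag{2}$$

where the supremum runs over all $d$ and all instances. Logarithms are natural, and $[N]=\{1,\dots,N\}$.

## 4 MOTIVATION: WHAT A RADIUS REVEALS

**Stability fails at every positive multiplier.** Let $f(x,z)=\|z-x\|$ in the plane, so that the solution is the smallest disk containing $\mathcal U_\beta$. Suppose each vertex of a regular polygon is observed exactly twice. All radii vanish, and the solution is the circumscribed disk. Deleting any one observation gives its twin a positive radius and enlarges the disk. Restoring that observation changes the solution, although it is not a violator. A stable compression of this sample must keep all $K$ observations.

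**A fractional radius can report a missing scenario.** For $0<\beta<1$, take

$$u=(0,0),\qquad w=\big(\sqrt{1-\beta^2},\,\beta\big),\qquad v\ \text{strictly between } w \text{ and } (0,1).\tag{3}$$

Then $\|v\|<1=\|w\|$, and $v$ lies above the line $z_2=\beta$. Suppose $u$ is observed once and $w$ twice. The ball at $u$ has radius $\beta\|v\|$ if $v$ is observed, and radius $\beta$ otherwise. The larger radius thus tells the optimizer that $v$ is absent. In that case the whole set lies in the half-plane $z_2\le\beta$, so a decision can protect the set and still fail at $v$.

This cannot happen for $\beta\ge1$, because a scenario that would shorten $d_i$ already lies in the $i$th ball. Section 5 shows that this distinction determines the worst-case rate.

## 5 MAIN RESULTS

### 5.1 The worst-case violation probability

**Theorem 1 (Threshold at $\beta=1$).** *Fix $n\ge1$. As $K\to\infty$, uniformly in $\beta$,*

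$$\mathcal R_{n,K}(\beta)=\begin{cases}(n+1+o(1))/K,&\beta=0\ \text{ or }\ \beta\ge1,\\[2pt] (n+o(1))\log K/K,&0<\beta<1.\end{cases}\tag{4}$$

*The same holds if the supremum is restricted to linear recourse with $d=2$.*

The upper bounds are Theorems 2 and 3. The lower bounds are Theorem 6(a) and Proposition 7. Appendix A contains the proofs.

### 5.2 Full radii preserve the scenario bounds

**Theorem 2 (Moment and tail bounds).** *Suppose $\beta=0$ or $\beta\ge1$. For every instance, every $K\ge2$ and every integer $m\ge1$,*

$$\mathbb E V_\beta^m\le\prod_{j=1}^m\frac{n+j}{K+j}.\tag{5}$$

*Consequently, for every $t>0$, with probability at least $1-e^{-t}$,*

$$V_\beta\le\frac{n+1+\sqrt{2(n+1)t}+t}{K+1}.\tag{6}$$

*Both bounds also hold if each radius is a fixed measurable function of its own center.*

For $K>n$, the right side of (5) is the $m$th moment of $\mathrm{Beta}(n+1,K-n)$, the extremal law of Campi & Garatti (2008). The cases of zero and fixed radii belong to that classical theory. The case $\beta\ge1$ is new. Its proof uses a one-sided substitute for stability: adding *violators* leaves the existing balls unchanged.

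If the first stage also has $b$ binary variables, a union bound over their values gives (6) with $t+b\log2$ in place of $t$.

### 5.3 Fractional radii and the constant $n$

**Theorem 3 (Upper bound for all multipliers).** *For fixed $n\ge1$,*

$$\limsup_{K\to\infty}\ \frac K{\log K}\,\sup_{\beta\ge0}\mathcal R_{n,K}(\beta)\le n.$$

In a pooled sample of training and test scenarios, only $K^{1+o(1)}$ balls are likely to occur, and any solution is determined by $n+1$ of them. A union bound would therefore give the constant $n+1$. The following deterministic result saves one ball. It says that $n$ constraints, with a little side information, identify almost all violators of a solution.

Let $\mathcal G$ be a finite family of strictly convex functions on $\mathbb R^n$, and let $\varphi_1,\dots,\varphi_N$ be convex functions on $\mathbb R^n$. For $g\in\mathcal G^{n+1}$, let $x(g)$ and $\eta(g)$ be the minimizer and minimum of $\max_k g_k$ on $\mathcal X$. Put

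$$J(g)=\{j\in[N]:\varphi_j(x(g))>\eta(g)\}.$$

**Proposition 4 (Few approximate violator sets).** *For $\delta\in(0,1)$ there is $C=C(n,\delta)$ with the following property. For every integer $m\ge C$, there is a family of at most $|\mathcal G|^n m^C$ subsets of $[N]$, each of size at least $(1-\delta)m$, such that every $J(g)$ of size $m$ contains a member of the family.*

### 5.4 Retrieval by context

Suppose the scenarios are those paired with the $K$ contexts nearest to a fixed query $s$, among more than $K$ i.i.d. historical pairs. Ties are broken by independent uniform marks. Let $P_s$ be the scenario law at $s$. Let $\bar P$ be the scenario law of a pair conditioned to rank ahead of the nearest unretrieved pair.

**Corollary 5 (Contextual guarantee).** *Let $\beta$ and the scaling matrix depend only on $s$ and the unretrieved pairs. Suppose either that $\beta\in\{0\}\cup[1,\infty)$, or that $d_i$ is replaced by the distance from $Z_i$ to a nonempty set of unretrieved scenarios, chosen using only $s$ and the unretrieved pairs. Then an independent $Z\sim P_s$ satisfies*

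$$\Pr\{f(x_\beta,Z)>\eta_\beta\}\le\frac{n+1}{K+1}+\mathbb E\,d_{\rm TV}(P_s,\bar P).$$

A planner who wants small radii can thus measure them against the scenarios of the next $K$ nearest contexts. This removes the logarithm without giving up any center.

## 6 WORST-CASE INSTANCES

### 6.1 Fractional radii

**Theorem 6 (Expansion can reduce reliability).** *Fix $k\ge1$ and put $p_K=(\log K-2\log\log K)/K$. For all sufficiently large $K$ and every $\beta\in(0,1)$, each of the following classes contains an instance with $\Pr\{V_\beta\ge kp_K\}\ge1-o(1)$, where the $o(1)$ does not depend on $\beta$:*

*(a) linear recourse with $n=k$ and $d=2$;*

*(b) long-only portfolio selection with $d=2k+2$ assets, where $\mathcal X$ is the simplex, $z$ is the vector of losses, and $f(x,z)=x^\top z$.*

*In both cases $P$ can be chosen to have a density.*

On every sample, $\mathcal U_0\subseteq\mathcal U_\beta\subseteq\mathcal U_1$ and $\eta_0\le\eta_\beta\le\eta_1$. Yet on the four-asset instance, the smallest and largest of these three promises each fail with probability at most $4/(K+1)$, by Theorem 2. The middle promise fails with probability at least $(1-o(1))\log K/K$.

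Both constructions use many three-point configurations like (3). An enlarged ball moves the decision to a point at which the corresponding missing scenario is a violator.

### 6.2 Arbitrary radii

**Proposition 7 (No multiplier improves the scenario rate).** *Fix $n\ge1$. For every $\beta\ge0$ there is a linear-recourse instance with $d=2$ and $\mathbb EV_\beta\ge(n+1-o(1))/K$, where the $o(1)$ does not depend on $\beta$.*

## 7 CONCLUSION

Nearest-neighbor balls keep the worst-case reliability of their centers when the multiplier is at least one. Every multiplier strictly between zero and one loses a logarithmic factor, with leading constant $n$.

These are worst-case statements. The instances depend on $K$ and $\beta$, and they do not predict performance on the CUB-RO benchmarks. The upper bounds assume exact optimization. They do not cover a multiplier or scaling matrix fitted to the retrieved scenarios, as occurs in those benchmarks. We leave open the sharp constant for portfolios, and whether (5) extends to stochastic domination by the beta law.

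## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been refereed or machine-checked.

## A PROOFS AND SUPPORTING LEMMAS

### A.1 Reduction to strictly convex costs

Replace $f$ by $f+\epsilon\|x\|^2$ and let $\epsilon\downarrow0$. For each sample, the minimizer converges to the least-norm minimizer $x_\beta$, and the minimum converges to $\eta_\beta$. Every violator of the original solution is therefore a violator for all small $\epsilon$. By Fatou's lemma, bounds on $\mathbb EV_\beta^m$ that hold uniformly in $\epsilon$ pass to the limit.

In Sections A.2 and A.3 we may thus assume that $f_A(x)=\max_{z\in A}f(x,z)$ is strictly convex for every nonempty compact $A$.

Write $h=n+1$. We use the following consequence of Helly's theorem. Suppose the maximum of finitely many strictly convex functions $g_i$ has minimum $\eta$ on $\mathcal X$. The convex sets $\{x\in\mathcal X:g_i(x)<\eta\}$ have empty intersection, so some $h$ or fewer of them do. The corresponding subfamily has the same minimum and, by uniqueness, the same minimizer.

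### A.2 Full radii

The first lemma is a convex version of Clarkson's (1993) bound on local minima. We prove it by the sampling identity of Gärtner & Welzl (2001).

Let $g_1,\dots,g_N$ be strictly convex on $\mathbb R^n$. For nonempty $S\subseteq[N]$, let $x(S)$ and $\eta(S)$ be the minimizer and minimum of $\max_{i\in S}g_i$ on $\mathcal X$, and let $W(S)=\{j:g_j(x(S))>\eta(S)\}$. Put $\eta(\emptyset)=-\infty$ and $W(\emptyset)=[N]$.

**Lemma 8 (Counting violated complements).** *For $1\le m<N$, at most $\binom{n+m}{m}$ sets $J$ of size $m$ satisfy $W([N]\setminus J)=J$.*

*Proof.* Call $A$ a *basis* if $\eta(A\setminus\{i\})<\eta(A)$ for every $i\in A$. By Section A.1, $|A|\le h$.

Add a small constant $\xi_i$ to each $g_i$. Minimizers and minima vary continuously, so every set counted by the lemma is still counted. For almost every $\xi$, distinct bases have distinct values. To see this, take $i\in A\setminus A'$ and vary only $\xi_i$. Then $\eta(A')$ is constant. The value $\eta(A)$ is convex and nondecreasing in $\xi_i$, and tends to $\eta(A\setminus\{i\})$ as $\xi_i\to-\infty$. It is therefore strictly increasing wherever $A$ is a basis, so a tie occurs for at most one such $\xi_i$. Fix a small $\xi$ without ties.

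Every $S$ contains a basis $A$ of the same value, and then $W(A)=W(S)$ is disjoint from $S$. Conversely, $A\subseteq S\subseteq[N]\setminus W(A)$ implies $\eta(A)=\eta(S)$. Each $S$ thus satisfies these inclusions for exactly one basis. Choosing $S$ by omitting each index independently with probability $t$ gives $\sum_A(1-t)^{|A|}t^{|W(A)|}=1$, that is,

$$\sum_{A\text{ basis}}t^{|W(A)|}(1-t)^{-(h-|A|)}=(1-t)^{-h}.$$

Each series $(1-t)^{-(h-|A|)}$ has constant term one and nonnegative coefficients. Comparing coefficients of $t^m$ shows that at most $\binom{n+m}m$ bases have $|W(A)|=m$. Every counted $J$ equals $W(A)$ for the basis $A$ of its complement. □

*Proof of Theorem 2.* Draw $N=K+m$ independent scenarios. Let $B_i$ be the ball at $Z_i$ with its radius computed from all $N$ scenarios, and put $g_i=f_{B_i}$.

Call an $m$-set $J$ *bad* if every $Z_j$ with $j\in J$ violates the solution learned from $S=[N]\setminus J$ alone. By exchangeability, the expected number of bad sets is $\binom{K+m}m\mathbb EV_\beta^m$.

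Let $J$ be bad and $\beta\ge1$. Violators lie outside the set learned from $S$. Writing $d_i(S)$ for nearest-neighbor distances within $S$, we obtain

$$\|Z_j-Z_i\|>\beta d_i(S)\ge d_i(S)\qquad(i\in S,\ j\in J).$$

Hence $d_i(S)=d_i([N])$, and the set learned from $S$ is $\bigcup_{i\in S}B_i$. This identity is immediate for zero or fixed radii. Since $Z_j\in B_j$, it follows that $W(S)=J$. Lemma 8 gives $\binom{K+m}m\mathbb EV_\beta^m\le\binom{n+m}m$, which is (5).

For $Y=(K+1)V_\beta$ and $0<\lambda<1$, expanding the exponential gives

$$\mathbb Ee^{\lambda Y}\le\sum_{m\ge0}\binom{n+m}m\lambda^m=(1-\lambda)^{-h}\le\exp\Big(h\lambda+\frac{h\lambda^2}{2(1-\lambda)}\Big).$$

Markov's inequality with $\lambda=a/(1+a)$ and $a=\sqrt{2t/h}$ yields (6). □

*Proof of Corollary 5.* Condition on the indices, values and marks of the unretrieved pairs. The remaining requirement is that each retrieved pair ranks ahead of a fixed threshold. This is a product event, so the retrieved scenarios are independent with law $\bar P$ (cf. Kaufmann & Reiss, 1992). The multiplier, scaling matrix and reference set are now fixed, and Theorem 2 applies under $\bar P$. Replacing $\bar P$ by $P_s$ changes the mass of the violators by at most $d_{\rm TV}(P_s,\bar P)$. □

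### A.3 The upper bound for all multipliers

We use the octahedron lemma (Deza et al., 2006; Bárány & Matoušek, 2007) in the following form. For points $\alpha_k,\gamma_k\in\mathbb R^n$, $k\in[h]$,

$$\operatorname{conv}\{\alpha_k\}_{k\in[h]}\subseteq\bigcup_{\emptyset\ne I\subseteq[h]}\operatorname{conv}\big(\{\alpha_k\}_{k\notin I}\cup\{\gamma_k\}_{k\in I}\big).\tag{7}$$

For completeness, suppose some point is not covered. After a small perturbation, the $\alpha_k$ are affinely independent and an interior point of their simplex is not covered. Map the boundary of the $h$-dimensional cross-polytope to $\mathbb R^n$, linearly on faces, by $e_k\mapsto\alpha_k$ and $-e_k\mapsto\gamma_k$. The uncovered point is a regular value with exactly one preimage. This is impossible, since a map $S^n\to\mathbb R^n\subset S^n$ has degree zero.

We now use the notation of Proposition 4.

**Lemma 9 (Colorful exchange).** *Let $g\in\mathcal G^h$ and $j_1,\dots,j_h\in J(g)$. There is a nonempty $I\subseteq[h]$ such that no $y\in\mathcal X$ satisfies*

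$$g_k(y)\le\eta(g)\quad(k\notin I),\qquad\varphi_{j_k}(y)\le\eta(g)\quad(k\in I).\tag{8}$$

*Proof.* Write $x=x(g)$. The point $x$ fails (8) for every nonempty $I$. If $g_k(x)<\eta(g)$ for some $k$, then $x$ remains the unique minimizer after $g_k$ is deleted, and $I=\{k\}$ works.

Otherwise all $g_k$ are active. Optimality gives subgradients $\alpha_k\in\partial g_k(x)$ and a point $\nu\in\operatorname{conv}\{\alpha_k\}$ with $\nu^\top(y-x)\ge0$ on $\mathcal X$. Choose $\gamma_k\in\partial\varphi_{j_k}(x)$, and let $I$ index a set on the right of (7) that contains $\nu$.

Suppose $y$ satisfies (8). Then $y\ne x$, and strict convexity gives $\alpha_k^\top(y-x)<0$ for $k\notin I$. For $k\in I$ we have $\gamma_k^\top(y-x)\le\varphi_{j_k}(y)-\varphi_{j_k}(x)<0$. Hence $\nu^\top(y-x)<0$, a contradiction. □

The next lemma adapts the maximum-degree procedure of the container method (Kleitman & Winston, 1982; Balogh et al., 2015; Saxton & Thomason, 2015). A *cover* of a family of sets is a set that meets every member.

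**Lemma 10 (Blocks of a cover).** *Let $r,t,m$ be positive integers. Let $T$ be an $r$-uniform hypergraph with at least $rtm^{r-1}$ edges, in which each nonempty set $A$ with $|A|\le r$ lies in at most $m^{r-|A|}$ edges. There is a list of at most $(t+1)^{r-1}$ sets, each consisting of $t$ nonisolated vertices, such that every cover of size at most $m$ contains one of them.*

*Proof.* We may assume that such a cover exists. For $r=1$, take the vertices of any $t$ edges.

For $r>1$, choose $v_1,\dots,v_t$ successively, with $v_i$ of maximum degree in the hypergraph $T_i$ of edges avoiding $v_1,\dots,v_{i-1}$. Each deletion removes at most $m^{r-1}$ edges, so $|T_i|\ge(r-1)tm^{r-1}$. Since $T_i$ has a cover of size at most $m$, the link $\{e\setminus\{v_i\}:v_i\in e\in T_i\}$ has at least $(r-1)tm^{r-2}$ edges. It inherits the degree bounds, and so satisfies the hypotheses with $r-1$ in place of $r$.

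A cover either contains $\{v_1,\dots,v_t\}$, or omits some $v_i$ and covers its link. By induction, a list of $1+t(t+1)^{r-2}\le(t+1)^{r-1}$ sets suffices. □

*Proof of Proposition 4.* Put $\omega=\delta^h/(2^{h+1}h^{h+2})$. Assume $m\ge1/\omega$, and let $t=\lceil\omega m\rceil\le2\omega m$. Throughout, consider only tuples with exactly $m$ violators. For nonempty $I\subseteq[h]$, define

$$\mathcal F_I(g)=\{J(g'):\ g'_k=g_k\text{ for }k\notin I,\ \ \eta(g')\le\eta(g)\}.$$

Let $T_I(g)$ be the hypergraph whose edges are the inclusion-minimal covers of $\mathcal F_I(g)$ that have at most $h$ elements. It has four properties.

(i) *$J(g)$ covers $T_I(g)$.* This holds because $J(g)\in\mathcal F_I(g)$.

(ii) *For every $(j_1,\dots,j_h)\in J(g)^h$ there is $I$ such that $\{j_k:k\in I\}$ contains an edge of $T_I(g)$.* Take $I$ from Lemma 9. For $g'$ as in the definition of $\mathcal F_I(g)$, the point $x(g')$ satisfies the first group of inequalities in (8). So it fails the second, and $j_k\in J(g')$ for some $k\in I$.

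(iii) *A set $A$ with $|A|\le r$ lies in at most $m^{r-|A|}$ edges of size $r$.* If $A$ is a proper subset of an edge, then by minimality it misses some member of $\mathcal F_I(g)$. Every edge containing $A$ contains one of the $m$ elements of that member. Induct on $r-|A|$.

(iv) *Given $I$ and $(g_k)_{k\notin I}$, the hypergraph $T_I(g)$ takes at most $\binom{m+h}h+1$ values.* The family $\mathcal F_I(g)$ then depends only on $\eta(g)$ and grows with it. Its collection of covers of size at most $h$ therefore shrinks. At the $i$th strict decrease, record a lost cover $A_i$ and a new member $J_i$ disjoint from it. Then

$$|A_i|\le h,\qquad|J_i|\le m,\qquad A_i\cap J_i=\emptyset,\qquad A_{i'}\cap J_i\ne\emptyset\quad(i<i').$$

The skew Bollobás inequality (Frankl, 1982) states that any such sequence of pairs has length at most $\binom{m+h}h$.

*Extracting violators.* For each $I$ and $r\in[h]$, start with $D_{I,r}=\emptyset$. While at least $rtm^{r-1}$ of the $r$-element edges of $T_I(g)$ avoid $D_{I,r}$, apply Lemma 10 to those edges, using one fixed list for each hypergraph. By (i) and (iii), some listed set lies in $J(g)$. Add it to $D_{I,r}$.

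Each round adds $t$ new elements of $J(g)$, so there are at most $m/t\le1/\omega$ rounds. Given $T_I(g)$, the final set therefore has at most $(t+1)^{h/\omega}$ possible values. Define

$$D^k=\bigcup_{I\ni k}\ \bigcup_{r\in[h]}D_{I,r}\subseteq J(g).$$

By (iv), once the $n$ functions $(g_l)_{l\ne k}$ are given, the number of possible sets $D^k$ is bounded by a power of $m$ that depends only on $n$ and $\delta$. Over all $k$ and $g$, there are at most $|\mathcal G|^nm^C$ such sets.

*One of the sets is large.* Take any tuple in $\prod_k(J(g)\setminus D^k)$. By (ii), for some $I$ and $r$, its entries indexed by $I$ include an $r$-element edge of $T_I(g)$. This edge avoids $D_{I,r}$, because $D_{I,r}\subseteq D^k$ for all $k\in I$. By the stopping rule, there are fewer than $rtm^{r-1}$ such edges. Each appears among the entries of at most $h^rm^{h-r}$ tuples. Summing over $I$ and $r$ gives

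$$\prod_{k=1}^h|J(g)\setminus D^k|\le2^hh^{h+2}\,t\,m^{h-1}\le(\delta m)^h.$$

Hence $|D^k|\ge(1-\delta)m$ for some $k$. The sets $D^k$ of at least this size form the required family. □

*Proof of Theorem 3.* We use a standard ghost-sample argument. Fix an integer $L\ge2$ and $\delta\in(0,1)$. Draw $N=LK$ scenarios and train on a uniformly random $K$-subset $S$. Let $J_S\subseteq[N]$ index the violators of the resulting solution. Training scenarios are never violators, so

$$J_S\cap S=\emptyset,\qquad\mathbb E|J_S|=(L-1)K\,\mathbb EV_\beta.$$

Condition on the $N$ scenarios. A fixed set $D$ avoids $S$ with probability at most $(1-1/L)^{|D|}\le e^{-|D|/L}$.

Put $r_0=\lceil3L\log N\rceil$, which is less than $N$ for large $K$. Let $E$ be the event that, for every $i\in[N]$, the set $S$ contains one of the $r_0$ nearest neighbors of $Z_i$, with ties broken by index. Then $\Pr(E^c)\le N^{-2}$.

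Let $\mathcal G$ consist of the functions $f_{B(Z_i,\beta\|Z_i-Z_j\|)}$, where $j$ ranges over these neighbors of $i$. Thus $|\mathcal G|\le Nr_0$. Put $\varphi_j=f(\cdot,Z_j)$. On $E$, every learned ball is represented in $\mathcal G$, so Section A.1 gives $J_S=J(g)$ for some $g\in\mathcal G^h$. By Proposition 4, for $m\ge C$,

$$\Pr\{E,\ |J_S|=m\}\le(Nr_0)^n\,m^C\,e^{-(1-\delta)m/L}.$$

Set $m_0=\frac{1+\delta}{1-\delta}\,nL\log K$. Multiplying by $m$ and summing over $m>m_0$ gives $O\big(K^{-\delta n}(\log K)^{n+C+1}\big)=o(1)$. The event $E^c$ contributes at most $1/N$ to $\mathbb E|J_S|$. Hence $\mathbb E|J_S|\le m_0+o(1)$, uniformly over instances and $\beta$. The limit superior in the theorem is therefore at most

$$n\cdot\frac{1+\delta}{1-\delta}\cdot\frac L{L-1}.$$

Let $\delta\downarrow0$ and $L\to\infty$. □

### A.4 Lower bounds for fractional radii

Both constructions use the same probabilities. Let $M=\lfloor K/(4k\log K)\rfloor$. For $i\in[k]$ and $a\in[M]$, *cluster* $(i,a)$ consists of three atoms $u_{ia},v_{ia},w_{ia}$. There is one further atom $o$.

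Give each $u_{ia}$ mass $1/K$ and each $v_{ia}$ mass $p_K$. Divide the remaining mass equally among $o$ and the $w_{ia}$, which we call *heavy*. A cluster is *triggered* if its $u$ is observed exactly once and its $v$ is not observed.

**Lemma 11 (Good samples).** *With probability $1-o(1)$, every heavy atom is observed at least twice and, for every $i$, some cluster $(i,a)$ is triggered.*

*Proof.* For large $K$, the heavy atoms have total mass at least $3/4$, so each has mass at least $2\log K/K$. Each is observed at most once with probability $O(K^{-2}\log K)$, and there are fewer than $K$ of them.

Put $q=p_K+1/K$. A cluster is triggered with probability $\pi=(1-q)^{K-1}\sim(\log K)^2/(eK)$, so $M\pi\to\infty$. Two given clusters are both triggered with probability at most $(1-2q)^{K-2}\le\pi^2(1-q)^{-2}$. Chebyshev's inequality, applied for each $i$, completes the proof. □

Call such a sample *good*, and let $a_i$ be the largest $a$ for which $(i,a)$ is triggered. On a good sample, all heavy atoms have radius zero. We place the atoms so that $v_{1a_1},\dots,v_{ka_k}$ are violators at every minimizer, which gives $V_\beta\ge kp_K$.

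The claim about densities then follows. There are finitely many good samples, $F_\beta$ is jointly continuous in $x$ and the sample, and the violations are strict. They therefore persist when each atom is spread uniformly over a sufficiently small ball.

*Proof of Theorem 6(a).* **Geometry.** Choose distinct unit vectors $e_{ia}\in\mathbb R^2$. Give cluster $(i,a)$ orthonormal local coordinates, with origin $\rho e_{ia}$ and second axis $e_{ia}$. Place its atoms as in (3), and put $o$ at the global origin. In local coordinates, define

$$\ell_{ia}(z)=z_2-\beta,\qquad\tau_{ia}(z)=-z_1\sin\theta+z_2\cos\theta-\beta.$$

Choose the parameters in the following order.

1. Take $\theta\in(0,\pi/2)$ so small that, for every cluster, $e_{ia}$ has a strictly larger inner product with $\nabla\tau_{ia}$ than any other chosen unit vector. Note that $\ell_{ia}(w_{ia})=0$ and $\tau_{ia}(w_{ia})<0$.
2. Take $v_{ia}$ so close to $w_{ia}$ that $\ell_{ia}\le1$ and $\tau_{ia}<0$ on $B(v_{ia},\|v_{ia}-w_{ia}\|)$.
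3. Take $\rho$ so large that distinct clusters, and $o$, are more than $2$ apart, and that $\ell_{ia},\tau_{ia}\le-1$ at $o$ and within distance $3$ of every other local origin.

On a good sample, each cluster's balls lie within distance $3$ of its origin. A ball at $v_{ia}$ lies in the ball of step 2. A ball at $u_{ia}$ has radius $\beta$ if the cluster is triggered, and at most $\beta\|v_{ia}-u_{ia}\|<\beta$ otherwise. Hence there is $\kappa>0$, independent of the sample, such that

$$\begin{aligned}&\max_{\mathcal U_\beta}\tau_{ia}=0,&&\max_{\mathcal U_\beta}\ell_{ia}\le0&&\text{if }(i,a)\text{ is triggered},\\&\max_{\mathcal U_\beta}\tau_{ia}\le-\kappa,&&\max_{\mathcal U_\beta}\ell_{ia}\le1&&\text{otherwise}.\end{aligned}\tag{9}$$

**Cost.** Let $\chi(t)=\max_{a\in[M]}(2at-a^2)$. This function has slopes in $[2,2M]$ and equals $a^2$ at each $a\in[M]$. Put $\Phi(x)=\sum_i\chi(x_i)$, $\Lambda=2kM+1$, $\mathcal X=[0,M]^k$ and $c=0$. Let $Q(x,z)$ be the maximum of $\Phi(x)$ and the following terms, over all $(i,a)$:

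$$\sum_{l\ne i}\chi(x_l)+2ax_i-a^2+\ell_{ia}(z),\qquad\Phi(x)+\Lambda\Big(a-x_i+\frac M\kappa\tau_{ia}(z)\Big).\tag{10}$$

This is a maximum of finitely many affine functions of $(x,z)$.

**Solution.** Let $x^*=(a_1,\dots,a_k)$. At $x^*$, the first term in (10) equals $\Phi(x^*)-(a-a_i)^2+\ell_{ia}(z)$. By (9), it is at most $\Phi(x^*)$ on $\mathcal U_\beta$. So is the second term, because clusters with $a>a_i$ are not triggered. Thus $F_\beta(x^*)=\Phi(x^*)$.

For any $x\in\mathcal X$, put $\Delta=\max_i(a_i-x_i)_+$. The second terms for the clusters $(i,a_i)$, together with the term $\Phi(x)$, give

$$F_\beta(x)\ge\Phi(x)+\Lambda\Delta\ge\Phi(x^*)-2kM\Delta+\Lambda\Delta=\Phi(x^*)+\Delta.$$

If $\Delta=0$ and $x\ne x^*$, then $\Phi(x)>\Phi(x^*)$. So $x^*$ is the unique minimizer. Finally, $Q(x^*,v_{ia_i})\ge\Phi(x^*)+\ell_{ia_i}(v_{ia_i})>\eta_\beta$ for every $i$. □

*Proof of Theorem 6(b).* **Geometry.** Name the coordinate vectors $e_0,e_*,e_1,e'_1,\dots,e_k,e'_k$. Put $b=\frac12\sqrt{\beta^{-2}-1}$ and $R=(2M+2)/b$. Choose $\epsilon\in(0,1)$ with

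$$2M\sqrt\epsilon<\beta^2b,\qquad(2b+1)\sqrt\epsilon\le1,\qquad k(2M\epsilon+\epsilon^2)<1.\tag{11}$$

Give the clusters distinct positive integer labels $\lambda_{ia}$. For large $L$ and small $\sigma>0$, set

$$\begin{aligned}o&=\epsilon^2\textstyle\sum_ie'_i+Le_*,\\w_{ia}&=o-a^2\sigma e_0+2ae_i-e'_i+\lambda_{ia}Le_*,\\v_{ia}&=w_{ia}+\sigma\sqrt\epsilon\,(be_0+e_*),\\u_{ia}&=o-Re_0-\epsilon e_i+(\lambda_{ia}L+s_a)e_*.\end{aligned}$$

Here $s_a>0$ is determined by $\beta\|u_{ia}-w_{ia}\|=R+\epsilon a\sigma$. For small $\sigma$ it exists, and

$$s_a^2\ge4b^2R^2-(2M+1)^2-1\ge(3bR/2)^2.$$

It follows that $(u_{ia}-w_{ia})^\top(be_0+e_*)\ge bR/2$. By (11), for small $\sigma$,

$$\beta^2\|u_{ia}-v_{ia}\|^2\le R^2+R\sigma\sqrt\epsilon\,(2M\sqrt\epsilon-\beta^2b)+O(\sigma^2)<R^2.$$

Cluster diameters, and all coordinates except the one along $e_*$, are bounded independently of $L$ and of small $\sigma$. We can therefore fix $L$ so large that two things hold on every good sample. First, nearest neighbors of cluster points lie in the same cluster. Second, every $z\in\mathcal U_\beta$ has $z_*>z_0$.

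By the first, a ball at $u_{ia}$ has radius $R+\epsilon a\sigma$ if the cluster is triggered, and at most $R$ otherwise. A ball at $v_{ia}$ has radius $0$ or $\beta\sigma\sqrt{\epsilon(1+b^2)}$. By the second, every optimal portfolio has $x_*=0$.

**Limit problem.** On the face $x_*=0$, write

$$x=x_0e_0+\sigma\sum_i(y_ie_i+y'_ie'_i),\qquad y,y'\ge0.$$

For bounded $(y,y')$, we have $x_0=1-O(\sigma)$ and $\|x\|=x_0+O(\sigma^2)$. The worst loss over $B(z,r)$ is $x^\top z+r\|x\|$. For each $i$, the centers $u_{ia}$ have the same loss on this face, so the ball at $u_{ia_i}$ dominates the others.

Fix the numbers of times the atoms are observed, and let $\sigma\downarrow0$. Then $F_\beta/\sigma$ converges uniformly on bounded sets to $H=\epsilon^2\sum_iy'_i+G$, where

$$G=\max\Big\{0,\ \max_i\epsilon(a_i-y_i),\ \max_{i,a}\big(2ay_i-a^2-y'_i+\zeta_{ia}\big)\Big\}.$$

The three entries come from $o$, from the balls at $u$, and from the balls at $w$ and $v$. The constant $\zeta_{ia}$ is zero if $v_{ia}$ is unobserved, so $\zeta_{ia_i}=0$. In all cases $0\le\zeta_{ia}\le(2b+1)\sqrt\epsilon\le1$.

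**Solution.** At the point $y_i=a_i$, $y'_i=a_i^2$, we have $G=0$. At any point,

$$y_i\ge a_i-G/\epsilon,\qquad y'_i\ge2a_iy_i-a_i^2-G\ge a_i^2-(2M/\epsilon+1)G.$$

Hence $H\ge\epsilon^2\sum_ia_i^2+\big(1-k(2M\epsilon+\epsilon^2)\big)G$. By (11), every minimizer has $G=0$, and the displayed inequalities then force $y'_i=a_i^2$ and $y_i=a_i$.

The functions $F_\beta/\sigma$ are convex and $H$ has a unique minimizer, so all their minimizers converge to it. Therefore

$$\frac{\eta_\beta}\sigma\to\epsilon^2\sum_la_l^2,\qquad\frac{x_\beta^\top v_{ia_i}}\sigma\to\epsilon^2\sum_la_l^2+b\sqrt\epsilon.$$

Each $v_{ia_i}$ is thus a violator for small $\sigma$. There are finitely many good samples, so one $\sigma$ works for all of them. □

### A.5 The lower bound for arbitrary radii

*Proof of Proposition 7.* Let $M=\lceil\sqrt K\rceil$ and $q=K^{-5/4}$. For $0\le i\le n$ and $a\in[M]$, choose distinct unit vectors $e_{ia}\in\mathbb R^2$. Put mass $q$ at each $v_{ia}=(\rho+1)e_{ia}$, and divide the remaining mass equally among the points $w_{ia}=\rho e_{ia}$. Take $\rho$ so large that $\ell_{ia}(z)=e_{ia}^\top z-\rho$ is negative within distance $1+\beta$ of every other $w$. Define

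$$\psi_i(z)=\max\Big\{0,\ \max_a(2+\beta)^a\ell_{ia}(z)\Big\},\qquad f(x,z)=\max_{0\le i\le n}\{x_i+\psi_i(z)\},$$

where $x_0=-\sum_{i=1}^nx_i$ and $\mathcal X=[-(2+\beta)^{M+1},(2+\beta)^{M+1}]^n$. Let $a_i$ be the largest $a$ for which $v_{ia}$ is observed, with $a_i=0$ if there is none.

With probability $1-o(1/K)$, every $w_{ia}$ is observed at least twice. On this event the balls at $w$ have radius zero and the balls at $v$ have radius at most $\beta$. Thus

$$0\le\Psi_i:=\max_{\mathcal U_\beta}\psi_i\le(1+\beta)(2+\beta)^{a_i}<(2+\beta)^{a_i+1}.$$

Since $\sum_{i=0}^nx_i=0$, the unique minimizer satisfies $x_i+\Psi_i=\eta_\beta$ for every $i$. Each $v_{ia}$ with $a>a_i$ has $\psi_i(v_{ia})\ge(2+\beta)^a>\Psi_i$, and so is a violator. The event $a>a_i$ has probability $(1-(M-a+1)q)^K$. Consequently,

$$\mathbb EV_\beta\ge(n+1)\,q\sum_{j=1}^M(1-jq)^K-o(1/K)\ge(n+1)\int_q^{(M+1)q}(1-t)^K\,dt-o(1/K).$$

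Since $Kq\to0$ and $KMq\to\infty$, the integral equals $(1-o(1))/K$. □
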